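# Adaptive Decision-Making with Dynamically Constrained Losses: A Classification of Minimax Regret Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent chooses among $m$ options for $T$ iterations, and the loss vectors are the outputs of a known dynamical system with adversarial inputs. We determine the order of the minimax regret for every stable linear system with inputs in a polytope. The regret is either bounded or $\Theta(T^\alpha)$, where $\alpha$ is given by an explicit formula. The positive exponents that occur are exactly $1/2$ and the fractions in $(0,1/2)$ with odd denominator, and all of them occur with three options. The optimal rate is attained by a version of multiplicative weights that acts on pairs of options. This algorithm also handles nonlinear dependencies across time, and it shows that finite-state systems have no rate between bounded regret and $\sqrt T$.

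## 1. Introduction

The $\sqrt T$ regret of prediction with expert advice is caused by an environment that can choose every loss anew. When losses come from a dynamical system, each move changes the state and thereby the losses that remain available. Muehlebach (2023) proposed to model such dependencies with constraint sets $X_t$ and to exploit them optimally. This raises the question of how small the regret can be made for a given system. The article answers the question for stable linear systems and for finite-state systems.

An example shows what is involved. Let $z$ be the unit delay, let the environment choose $u_t\in[-1,1]^2$, and let
$$l^1=u^1,\qquad l^2=-u^1,\qquad l^3=(1-z)^r u^1+(1-z)^k u^2. \tag{1}$$
The first two options form an unconstrained game, and the cumulative loss of the third is bounded. Nevertheless, for $k=4$ and $r=1,2,3,4$, the minimax regret has order $1$, $T^{1/5}$, $T^{3/7}$, and $T^{1/2}$, respectively. The four systems have the same zeros with the same multiplicities.

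*Related work:* The algorithm of Muehlebach (2023) optimizes a second-order term over the current set $X_t$. Its optimality statement takes the sets as given, and its regret bound is never below order $T^{1/3}$. Rakhlin et al. (2011) bound the minimax regret under history-dependent constraints by sequential Rademacher complexities. Hazan and Kale (2010) and Rakhlin and Sridharan (2013) bound regret by the variation or the prediction error of the losses. Bounds of the latter kind give $\sqrt T$ for (1), since $l^1-l^2$ is arbitrary. Drenska and Calder (2020) derive $\sqrt T$ asymptotics for a particular finite-state model.

The closest sharp results concern alternating regret, which corresponds to the single system $l_t=u_t+u_{t-1}$. Cevher et al. (2023) obtained $\tilde O(T^{1/3})$, and Zhang (2026) and Tao and Zheng (2026) proved that the minimax regret is $\Theta(\log m)$. Like Zhang, we add a state-dependent correction to the potential of multiplicative weights. The intermediate rates found here require dynamics that couple different options. Our aim is similar to the classification of finite partial monitoring games (Bartók et al., 2014), but feedback is complete and there are infinitely many classes.

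*Structure:* Sec. 2 states the problem. Sec. 3 reduces general dynamic constraints to pairs of options and treats finite-state systems. Sec. 4 contains the main result, Prop. 4.1. Sec. 5 shows which exponents occur, and Sec. 6 concludes.

## 2. Preliminaries

### 2.1 Problem formulation

At iteration $t=0,\dots,T-1$ the agent chooses a distribution $p_t\in\Delta_m$ over $m\ge2$ options. The environment then reveals a move $u_t$ from a set that may depend on its earlier moves. The moves $u_0,\dots,u_t$ determine the loss $l_t\in\mathbb R^m$. The agent knows these rules, and hence the set $X_t$ of possible values of $l_t$. The rules do not involve the agent's actions. The minimax regret is
$$V_T:=\inf_{\text{agent}}\ \sup_{u_0,\dots,u_{T-1}}\Big(\sum_{t=0}^{T-1}p_t^\top l_t-\min_i\sum_{t=0}^{T-1}l_t^i\Big).$$

Superscripts denote components, $e_i$ is a unit vector, and $L>0$ is a bound on all $|l_t^i-l_t^j|$. The symbol $\mathcal I$ denotes an interval of iterations. We write $x\lesssim y$ if $x\le cy$ for a constant $c$ that may depend on the system, but not on $T$, $\mathcal I$, or the moves.

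### 2.2 Standard tools

We use three known facts.

(a) If a martingale $Y$ starts at zero and has increments bounded by $\kappa$, the Azuma–Hoeffding inequality gives $\mathrm E[Y_T^4]\le16\kappa^4T^2$. Hölder's inequality then yields
$$\mathrm E|Y_T|\ge \mathrm E[Y_T^2]^{3/2}/(4\kappa^2T). \tag{2}$$

(b) Every real polynomial matrix can be made diagonal by multiplying it on both sides by unimodular matrices, that is, real polynomial matrices with polynomial inverses (Smith form; Kailath, 1980).

(c) Every finite zero-sum game has a pair of optimal mixed strategies such that the support of each is exactly the set of pure best responses to the other (Goldman and Tucker, 1956).

## 3. Decision-making with dynamic constraints

### 3.1 Multiplicative weights on pairs

Let $e^{ij}:=(e_i+e_j)/2$. We call a strategy $p_t^{ij}\in\Delta_m$ a *pair policy of level* $\rho\ge L$ if, for all admissible moves and all intervals $\mathcal I$,
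$$\sum_{t\in\mathcal I}s_t^{ij}\le\rho,\qquad s_t^{ij}:=(p_t^{ij}-e^{ij})^\top l_t+\frac{(l_t^i-l_t^j)^2}{\rho}. \tag{3}$$
A pair policy may use all $m$ options, and it must outperform the average of $i$ and $j$ when these two disagree often. For $i=j$ we take $p_t^{ii}=e_i$. Condition (3) is a dissipation inequality in the sense of Willems (1972). It is also a pathwise relative of the Bernstein condition (see van Erven et al., 2015).

> **Algorithm 1** Multiplicative weights on pairs
>
> Require: pair policies of level $\rho$. Set $g_0^{ij}\gets2$ for all $m^2$ ordered pairs.
>
> For $t=0$ to $T-1$:
> 1. $w_t^{ij}\gets\sqrt{g_t^{ij}}\,\exp\big(-\sum_{\tau<t}(l_\tau^i+l_\tau^j)/(4\rho)\big)$ and $\phi_t\gets\sum_{i,j}w_t^{ij}$.
> 2. Play $p_t\gets\sum_{i,j}\frac{w_t^{ij}}{\phi_t}\big(e^{ij}+(p_t^{ij}-e^{ij})/g_t^{ij}\big)$.
> 3. Observe the move and set $g_{t+1}^{ij}\gets\min\{2,\ g_t^{ij}-s_t^{ij}/\rho\}$.

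Applying (3) from the last time at which $g^{ij}$ was equal to 2 shows that $g_t^{ij}\in[1,2]$. Hence $p_t\in\Delta_m$.

To analyze $\phi_t$, let $\mathrm E$ refer to a pair drawn from $w_t/\phi_t$, and put $\bar l=(l_t^i+l_t^j)/2$ and $\delta=l_t^i-l_t^j$. The Cauchy–Schwarz inequality gives
$$(\phi_{t+1}/\phi_t)^2\le \mathrm E[g_{t+1}/g_t]\ \mathrm E[e^{-\bar l/\rho}].$$
We bound the first factor with $\log x\le x-1$, and the second with $e^x\le1+x+x^2$ for $|x|\le1$:
$$\rho\log \mathrm E[g_{t+1}/g_t]\le-\mathrm E[s_t/g_t]\le \mathrm E[\bar l]-p_t^\top l_t-\mathrm E[\delta^2]/(2\rho),$$
$$\rho\log \mathrm E[e^{-\bar l/\rho}]\le-\mathrm E[\bar l]+\mathrm{Var}(\bar l)/\rho .$$

The distribution of the pair has the form $\mu^i\mu^j\sqrt{g_t^{ij}}/Z$ with $\mu\in\Delta_m$. If $v$ is the variance of $l_t^i$ under $\mu$, then
$$\mathrm{Var}(\bar l)\le \mathrm E[(\bar l-\mu^\top l_t)^2]\le \frac{\sqrt2\,v}{2Z},\qquad \mathrm E[\delta^2]\ge\frac{2v}{Z}.$$
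Therefore $2\rho\log(\phi_{t+1}/\phi_t)\le-p_t^\top l_t$. We sum over $t$ and use $\phi_0=\sqrt2m^2$ together with $\phi_t\ge w_t^{ii}=\sqrt2\exp(-\sum_{\tau<t}l_\tau^i/(2\rho))$. This proves the following result.

**Proposition 3.1.** The regret of Alg. 1 is at most $4\rho\log m$ at every iteration up to $T$.

### 3.2 Reduction to pairs for arbitrary constraints

Little is lost by working with (3). Let $R_T$ be the infimum of all $R\ge0$ with the following property. For every pair $i,j$ and every admissible history, some strategy that starts after this history keeps its regret against both $i$ and $j$ at most $R$ at all iterations up to $T$. Regret is counted from the start of the strategy, which may use all options. Define $\bar V_T\ge V_T$ in the same way, with regret measured against all $m$ options.

**Proposition 3.2.** For arbitrary constraints, $R_T\le\bar V_T\le32(4R_T+L)\log m$.

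**Proof.** The first inequality is immediate. For the second, fix $R>R_T$ and put $K=4R+L$ and $\rho=8K$. By Prop. 3.1 it suffices to construct pair policies of level $\rho$. The construction imitates the replication of variance swaps (Carr and Madan, 1998).

The policy proceeds in runs. A run ends after the first iteration at which the sum of $s_t^{ij}$ over the run is nonpositive. Let $Y$ be the sum of $\delta_t=l_t^i-l_t^j$ over the completed iterations of the current run. The policy plays the average of two strategies:

- The first is the strategy in the definition of $R_T$, restarted with the run. Its accumulated loss relative to $e^{ij}$ is at most $R-|Y|/2$.
- The second is $e^{ij}+Y(e_i-e_j)/(2K)$, which is feasible while $|Y|\le K$. Its accumulated loss relative to $e^{ij}$ is $(Y^2-\sum\delta_t^2)/(4K)$.

The sum of $s_t^{ij}$ over the run is therefore at most
$$\frac R2+\frac{(|Y|-K)^2-K^2}{8K}.$$
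Since $K^2-L^2\ge4RK$, this is nonpositive for $K\le|Y|\le K+L$. Thus $|Y|<K$ whenever a run continues. The partial sums of a run lie in $[0,R/2]$ until it ends, and the final sum is nonpositive. The sum over any interval is consequently at most $R/2\le\rho$. ∎

### 3.3 Finite-state systems

Suppose that the environment walks on a finite directed graph whose edges carry loss vectors. Every vertex is reachable from the initial one and has an outgoing edge.

**Proposition 3.3.** Either $V_T\lesssim1$ or $V_T=\Theta(\sqrt T)$. The two cases can be distinguished by linear programming.

**Proof.** For a pair $i,j$, consider the following inequalities in the variables $b^k(x)\ge0$ and $h(x)$, one for each edge $x\to x'$ with loss $l$:
$$\sum_{k=1}^m b^k(x)(e_k-e^{ij})^\top l+(l^i-l^j)^2\le h(x)-h(x').$$
If they are feasible, $e^{ij}+\rho^{-1}\sum_kb^k(x)(e_k-e^{ij})$ is a pair policy for a large constant $\rho$. Feasibility for all pairs thus gives $V_T\lesssim1$.

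If they are infeasible for some pair, Farkas' lemma provides a nonnegative circulation with two properties. Its support contains an edge with $l^i\ne l^j$. At every vertex and for every $k$, the weighted sum of $(e_k-e^{ij})^\top l$ over outgoing edges is nonnegative.

The environment walks to that edge and then draws edges proportionally to the circulation, which defines an irreducible Markov chain. The conditional expectation of $(p_t-e^{ij})^\top l_t$ is nonnegative for any agent. Taking $k=i$ and $k=j$ shows that $l_t^i-l_t^j$ is a martingale difference, and the variance of its sum grows linearly. The expected regret is at least $\frac12\mathrm E|\sum_t(l_t^i-l_t^j)|-O(1)$, which is $\Omega(\sqrt T)$ by (2). Multiplicative weights matches this order. ∎

## 4. Linear systems

We now consider
$$x_{t+1}=Ax_t+Bu_t,\qquad l_t=\ell_0+Cx_t+Du_t,\qquad x_0=0,\quad u_t\in\mathcal U, \tag{4}$$
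where $A$ has spectral radius less than one and $\mathcal U\subset\mathbb R^{n_u}$ is a nonempty compact polytope. Thus $X_t=\ell_0+Cx_t+D\mathcal U$. It suffices that the agent measures the states and losses, since it can then substitute any input in $\mathcal U$ that explains them.

Signals vanish for $t<0$, and $z$ denotes the unit delay. A rational function of $z$ is *stable* if it has no pole in $|z|\le1$. It then acts causally, with an exponentially decaying impulse response. We set
$$G(z):=D+zC(I-zA)^{-1}B,\quad q(z):=\det(I-zA),\quad \ell(u):=\ell_0+G(1)u.$$
The vector $\ell(u)$ is the steady-state loss for the constant input $u$.

### 4.1 The exponent

For $\bar u\in\mathcal U$, let $J$ be the set of options that minimize $\ell(\bar u)$. We call $\bar u$ a *tie* if $d:=|J|-1\ge1$. For a tie, fix $j_0\in J$ and let $\Pi\in\mathbb R^{d\times m}$ have the rows $(e_j-e_{j_0})^\top$, $j\in J\setminus\{j_0\}$. Let $\Gamma$ be the orthogonal projection onto the directions of the face of $\mathcal U$ that has $\bar u$ in its relative interior. The loss differences near the tie are governed by $H:=\Pi G\Gamma$.

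By (b), there are unimodular $P$ and $Q$ with
$$P(z)\,q(z)H(z)\,Q(z)=\Sigma(z), \tag{5}$$
where the $d\times n_u$ matrix $\Sigma$ is diagonal with entries $\sigma_a$. We set $\sigma_a=0$ for $n_u<a\le d$ and write $P_a$ for row $a$ of $P$. Only finitely many matrices $H$ arise, and we fix one decomposition for each.

Let $v\in\mathbb R^d\setminus\{0\}$. An *obstruction* to $v$ is a pair $(a,\zeta)$, with $1\le a\le d$ and $|\zeta|\le1$, such that
$$r:=\mathrm{ord}_\zeta(P_av)<k:=\mathrm{ord}_\zeta(\sigma_a).$$
Here $\mathrm{ord}_\zeta$ is the order of vanishing at $\zeta\in\mathbb C$, which is infinite for the zero polynomial. Informally, an obstruction prevents the environment from producing white noise in the direction $v$ with a bounded causal input. Its *value* is
$$\gamma:=\begin{cases}1-\dfrac{k}{2r+1}&\text{if }|\zeta|=1\text{ and }k\le2r,\\[1mm]0&\text{otherwise.}\end{cases} \tag{6}$$
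Since $r<k$, we have $0\le\gamma<1/2$. Finally, we define
$$\alpha:=\max_{\text{ties }\bar u}\ \max_{v\ne0}\ \min_{\text{obstructions to }v}\gamma. \tag{7}$$
The minimum is $1/2$ if $v$ has no obstruction, and $\alpha=0$ if there is no tie. Only finitely many values occur, so the extrema are attained.

**Proposition 4.1 (main result).** For every system (4),
$$V_T=\Theta(T^\alpha)\ \text{ if }\alpha>0,\qquad |V_T|=O(1)\ \text{ if }\alpha=0.$$
The upper bound is attained by Alg. 1 with explicit pair policies.

We prove the upper bound next. The lower bound is proved in App. B.

### 4.2 Construction of the pair policies

Each obstruction gives rise to a Jordan chain that is driven by the loss differences and whose state stays bounded. The following lemma, proved in App. A, provides a storage function for such a chain. We index $\mathbb C^k$ by $0,\dots,k-1$ and regard it as a real Euclidean space. The shift $S$ is given by $(S\xi)^j=\xi^{j-1}$, with $\xi^{-1}:=0$.

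**Lemma 4.1.** Let $0\le r<k<\infty$ and $|\zeta|\le1$, let $\gamma$ be given by (6), and let $M=\zeta I+S$. Fix $K,\eta>0$. For every $T$ there is a differentiable $F:\mathbb C^k\to\mathbb R$ such that, whenever $|\xi|\le K$ and $|\xi+h|\le K$,

(i) $|F(\xi)|+|\nabla F(\xi)|\lesssim T^\gamma$,

(ii) $F(M\xi)-F(\xi)\lesssim T^{2\gamma-1}$,

(iii) $F(\xi+h)\ge F(\xi)+\langle\nabla F(\xi),h\rangle+|h^r|^2-\eta|h|^2$.

The constants may depend on $K$ and $\eta$.

The gradients of these functions tell the agent how to profit from fluctuations of the loss differences.

**Lemma 4.2.** Let $\bar u$ be a tie, $\omega_t=u_t-\bar u$ for $t\ge0$, and $y=H\omega$. There are $b_t\in\mathbb R^d$, depending only on $u_0,\dots,u_{t-1}$, such that
$$|b_t|\lesssim T^\alpha,\qquad\sum_{t\in\mathcal I}\big(|y_t|^2+b_t^\top y_t\big)\lesssim T^{2\alpha}.$$

**Proof.** For $\alpha=1/2$, take $b_t=0$. Otherwise, select for each $v\ne0$ an obstruction with $\gamma\le\alpha$. If its $\sigma_a$ is zero, use $\zeta=0$ and replace $k$ by $r+1$. This produces finitely many tuples $(a,\zeta,k,r)$, and $(z-\zeta)^k$ divides $\sigma_a$ for each of them.

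For each tuple, expand $P_a(z)=\sum_j\theta_j(z-\zeta)^j$, and let $\Theta$ have the rows $\theta_0,\dots,\theta_{k-1}$. Every real $v\ne0$ satisfies $\theta_rv\ne0$ for some tuple. Hence there are $c,\eta>0$ with
$$|v|^2\le c\sum_{\text{tuples}}\big(|\theta_rv|^2-\eta|\Theta v|^2\big)\quad\text{for all }v\in\mathbb R^d. \tag{8}$$

By (5), $P_ay=\sigma_a\tilde\omega^a$, where $\tilde\omega=Q^{-1}\omega/q$ is bounded. (We set $\tilde\omega^a=0$ for $a>n_u$.) For $-1\le j<k$, define
$$\xi^j:=\frac{\sigma_a}{(z-\zeta)^{j+1}}\,\tilde\omega^a-\sum_{i>j}(z-\zeta)^{i-j-1}\theta_iy .$$
All filters in this expression are polynomials, so $\xi^j$ is bounded and causal. Moreover, $\xi^{-1}=0$ and $(z-\zeta)\xi^j=\xi^{j-1}+\theta_jy$. In the time domain this reads
$$M\xi_t=\xi_{t-1}-\Theta y_t .$$

We apply Lemma 4.1 with a bound $K$ on $|\xi_t|$ and $|M\xi_t|$. Properties (ii) and (iii) give
$$|\theta_ry_t|^2-\eta|\Theta y_t|^2-\langle\nabla F(\xi_{t-1}),\Theta y_t\rangle\le F(\xi_t)-F(\xi_{t-1})+O(T^{2\gamma-1}).$$
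Define $b_t$ by $b_t^\top v=-c\sum_{\text{tuples}}\langle\nabla F(\xi_{t-1}),\Theta v\rangle$. Summing over the tuples and over $\mathcal I$, and using (8) and (i), proves both claims. ∎

We now construct pair policies of level $\rho=\lambda T^\alpha$, where $\lambda$ is a large constant. Fix $i\ne j$. Consider the finite game in which the minimizer picks an option $i'$, the maximizer picks a vertex $u$ of $\mathcal U$, and the payoff is $(e_{i'}-e^{ij})^\top\ell(u)$. Its value is nonpositive, since the minimizer can play $e^{ij}$.

Choose optimal strategies as in (c). Let $\pi$ be the strategy of the minimizer and $\bar u$ the mean of the strategy of the maximizer. The affine function $\varphi(u):=(e^{ij}-\pi)^\top\ell(u)$ is nonnegative on $\mathcal U$. Since $(G(z)-G(1))/(1-z)$ is stable,
$$\sum_{t\in\mathcal I}(\pi-e^{ij})^\top l_t=-\Phi+O(1),\qquad\Phi:=\sum_{t\in\mathcal I}\varphi(u_t). \tag{9}$$

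*The value is negative.* Then $\varphi$ is bounded below by a positive constant, and $p_t^{ij}=\pi$ satisfies (3) for large $\lambda$.

*The value is zero.* Then $\bar u$ is a tie with $i,j\in J$, and the support of $\pi$ is exactly $J$. The zeros of $\varphi$ form a face of $\mathcal U$. The maximizer gives positive weight to exactly the vertices of this face, so $\bar u$ lies in its relative interior. It follows that
$$|(I-\Gamma)(u-\bar u)|\lesssim\varphi(u)\quad\text{on }\mathcal U.$$
Indeed, this holds at the vertices, the left side is convex, and the right side is affine.

Write $\Pi l_t=y_t+\nu_t$, with $y$ as in Lemma 4.2. Because $\Pi\ell(\bar u)=0$, the signal $\nu$ equals $\Pi G(I-\Gamma)\omega$ plus an exponentially decaying term. Stability gives $|\nu_t|\lesssim1$ and $\sum_{t\in\mathcal I}|\nu_t|\lesssim1+\Phi$. We choose
$$p_t^{ij}:=\pi+\frac4\rho\,\Pi^\top b_t .$$
The correction is supported on $J$, sums to zero, and has size $O(1/\lambda)$. Thus $p_t^{ij}\in\Delta_m$ for large $\lambda$. From $(l_t^i-l_t^j)^2\le2|\Pi l_t|^2\le4|y_t|^2+4|\nu_t|^2$ we obtain
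$$s_t^{ij}\le(\pi-e^{ij})^\top l_t+\frac4\rho\big(|y_t|^2+b_t^\top y_t\big)+\frac4\rho\big(|b_t|+|\nu_t|\big)|\nu_t| .$$
By (9) and Lemma 4.2, there is a constant $c$, independent of $\lambda$, such that
$$\sum_{t\in\mathcal I}s_t^{ij}\le-\Phi+c+\frac c\lambda\big(T^\alpha+1+\Phi\big).$$
This is at most $\rho$ for large $\lambda$, which proves (3).

Prop. 3.1 now gives $V_T\le4\lambda T^\alpha\log m$. The functions in App. A have $O(\log T)$ terms, so for a fixed system an iteration takes $O(\log T)$ operations. For $\alpha=0$ the algorithm does not depend on $T$.

### 4.3 Unmeasured states

Suppose next that the system has been running since $t=-\infty$ and that the agent sees only $l_0,\dots,l_{t-1}$. We decompose the full matrix $G$ as in (5), so that now $PqGQ=\Sigma$. Let $\Sigma^\circ$ be obtained by keeping, in each nonzero entry of $\Sigma$, only the factors with roots on the unit circle. Let $\alpha^\circ$ be the exponent (7) of $G^\circ:=P^{-1}\Sigma^\circ$, with zero offset and inputs in $[-1,1]^{n_u}$. App. C proves the following result.

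**Proposition 4.2.** Let $\ell_0=0$ and let $0$ be an interior point of $\mathcal U$. The minimax regret with unmeasured states is $\Theta(T^{\alpha^\circ})$ if $\alpha^\circ>0$, and $O(\log T)$ if $\alpha^\circ=0$.

## 5. Examples

### 5.1 Two options

For $m=2$ the matrix $P$ is a nonzero constant, so every obstruction has $r=0$ and value zero. The regret is $\Theta(\sqrt T)$ if, for some tie, the row $H(z)$ has no zero in $|z|\le1$. Otherwise it is bounded.

### 5.2 Three options

**Proposition 5.1.** The positive exponents of systems (4) are exactly $1/2$ and the fractions in $(0,1/2)$ with odd denominator. Each occurs with $m=3$.

**Proof.** By (6) and (7), no other value is possible. Consider (1) with $r,k\ge1$. We have $q=1$ and $\ell(\bar u)=(\bar u^1,-\bar u^1,0)$. The ties are therefore the points with $\bar u^1=0$, where $J=\{1,2,3\}$.

We describe the differences by $(l^1-l^2)/2$ and $l^3-(l^1+l^2)/2$. This constant change of coordinates can be absorbed into $P$. Then
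$$H=\begin{pmatrix}1&0\\(1-z)^r&(1-z)^k\end{pmatrix}\Gamma,\qquad P=\begin{pmatrix}1&0\\-(1-z)^r&1\end{pmatrix},$$
and $P_2v=v^2-(1-z)^rv^1$.

If $|\bar u^2|=1$, then $\sigma_2=0$, and every $v$ has an obstruction of value zero. If $|\bar u^2|<1$, then $\Sigma=\mathrm{diag}(1,(1-z)^k)$. The order of $P_2v$ at $\zeta=1$ is $0$ if $v^2\ne0$, and it is $r$ if $v^2=0$. Hence
$$\alpha=\begin{cases}0&\text{if }k>2r,\\ 1-k/(2r+1)&\text{if }r<k\le2r,\\ 1/2&\text{if }k\le r.\end{cases}$$
The choice $k=2r+1-j$ with $1\le j\le r$ gives $\alpha=j/(2r+1)$. ∎

The case $r=1$, $k=2$ has a simple heuristic interpretation. View $u^2$ as the position of a vehicle that must stay in a lane, $-u^1$ as a gust that displaces it, and $l^3$ as its acceleration. Random gusts of size $\kappa$ create a regret of order $\kappa\sqrt T$. They also move the vehicle across the lane in about $\kappa^{-2}$ steps. This forces predictable accelerations of order $\kappa^4$, from which the agent gains order $\kappa^4T$. The two effects balance at $\kappa=T^{-1/6}$, which gives $T^{1/3}$.

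## 6. Conclusion

We determined the order in $T$ of the minimax regret for all stable linear systems with polytopic inputs. The exponent depends on the multiplicities of the zeros and on how closely a fixed direction of loss differences is aligned with them. The optimal algorithm combines one policy per pair of options, and this reduction holds for arbitrary dependencies on past moves. The constants in Prop. 4.1 depend on the system and have not been optimized. The classification for dynamics that are also driven by the agent's actions remains open.

## Appendix A. Proof of Lemma 4.1

In the first two cases $F$ is a Hermitian form that does not depend on $T$. It then suffices to show $F(M\xi)\le F(\xi)$ and $F(h)\ge|h^r|^2-\eta|h|^2$.

**Case 1: $|\zeta|<1$.** Take $F(\xi)=\sum_{t\ge0}|M^t\xi|^2$.

**Case 2: $|\zeta|=1$ and $k\ge2r+1$.** Write $M=\zeta e^Z$ with the nilpotent matrix $Z=\log(I+\bar\zeta S)$. Let $x^j$ be the coordinates of $\xi$ in the basis $Z^je_0$, $0\le j<k$. In these coordinates $Z$ is the shift. Moreover, $x^j-\zeta^j\xi^j$ is a linear combination of $\xi^0,\dots,\xi^{j-1}$.

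For $j\le r$, define the Hermitian form
$$\Psi_j(\xi)=\sum_{i=-j}^{j}(-1)^ix^{j+i}\,\overline{x^{j-i}} .$$
Along the flow $\dot x^i=x^{i-1}$, with $x^{-1}=0$, its derivative telescopes to zero. Hence $\Psi_j(M\xi)=\Psi_j(\xi)$. Apart from $|h^j|^2$, every term of $\Psi_j(h)$ contains a component $h^i$ with $i<j$. For each $\eta>0$, Young's inequality therefore gives a constant $c\ge0$ with
$$\Psi_j(h)\ge|h^j|^2-\frac\eta2|h|^2-c\sum_{i<j}|h^i|^2 .$$

We claim that for every $j\le r$ and $\eta>0$ there is an $M$-invariant form with $F_{j,\eta}(h)\ge\sum_{i\le j}|h^i|^2-\eta|h|^2$. This follows by induction from $F_{0,\eta}=\Psi_0$ and
$$F_{j,\eta}=\Psi_j+(c+1)F_{j-1,\,\eta/(2c+2)}.$$
We take $F=F_{r,\eta}$.

**Case 3: $|\zeta|=1$ and $k\le2r$.** We use one convex function for each dyadic time scale. The scaling is that of high-gain observers (Gauthier et al., 1992).

The pair $(\bar\zeta S,e_{k-1}^\top)$ is observable. Choose $o\in\mathbb C^k$ such that all eigenvalues of $\bar\zeta S-oe_{k-1}^\top$ equal $-2$. Lyapunov's theorem gives a Hermitian inner product $(\cdot,\cdot)$, with norm $\|\cdot\|$, such that
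$$2\,\mathrm{Re}\big(x,(\bar\zeta S-oe_{k-1}^\top)x\big)\le-3\|x\|^2.$$
We scale it so that $\|o\|\le1/K$. If $|x^{k-1}|\le K$, then $2\,\mathrm{Re}(x,\bar\zeta Sx)\le-2\|x\|^2+1$.

Let $\Lambda_n=\mathrm{diag}(n^{k-1},\dots,n,1)$. It satisfies $\Lambda_nM=\zeta(I+\bar\zeta S/n)\Lambda_n$ and leaves the last component unchanged. Fix a power of two $N_0\ge\max\{1,\|S\|^2\}$. For $n\ge N_0$ and $|\xi|\le K$, expanding the square gives
$$\|\Lambda_nM\xi\|^2\le(1-1/n)\|\Lambda_n\xi\|^2+1/n. \tag{A.1}$$

Choose a $C^2$ function $\psi$ that vanishes on $[0,1]$ and satisfies $\psi''>0$ and $\psi'\le1$ on $(1,\infty)$. Put $f(x)=\psi(\|x\|)$ and $f_0(x)=\sqrt{1+\|x\|^2}$. Both functions are convex and have bounded gradients. The Hessian of $f_0$ is positive definite everywhere, and that of $f$ is positive definite for $\|x\|>1$.

Let $N$ be the smallest power of two with $N\ge\max\{N_0,T^{1/(2r+1)}\}$. For a constant $c>0$, define
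$$F(\xi)=c\,N^{2(r+1-k)}f_0(\Lambda_N\xi)+c\sum_{n=N_0,2N_0,4N_0,\dots,N}n^{2(r+1-k)}f(\Lambda_n\xi).$$

*Property (i).* Since $2r+1-k\ge1$, we have $|\nabla F|\lesssim\sum_nn^{2r+1-k}\lesssim N^{2r+1-k}\lesssim T^\gamma$. In addition, $0\le F(0)\le c$.

*Property (ii).* By (A.1), $\|\Lambda_nM\xi\|\le\max\{\|\Lambda_n\xi\|,1\}$, so no term containing $f$ increases. The value of $f_0$ increases by at most $1/N$. The total increase is at most $cN^{2r+1-2k}\lesssim T^{2\gamma-1}$.

*Property (iii).* Let $|\xi|\le K$. If $\|\Lambda_N\xi\|\le2$, consider the term containing $f_0$ and put $n=N$. Otherwise, consider the term containing $f$ with the smallest $n$ such that $\|\Lambda_n\xi\|>2$. Either $n=N_0$, or $\Lambda_n\xi=\Lambda_2\Lambda_{n/2}\xi$ with $\|\Lambda_{n/2}\xi\|\le2$. Hence $\|\Lambda_n\xi\|\lesssim1$.

In both situations, the argument of the selected term lies in a compact set that does not depend on $T$ and on which the Hessian is positive definite. All other terms are convex. The second derivative of $F$ in the direction $h$ is thus at least
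$$c\,c'\,n^{2(r+1-k)}|\Lambda_nh|^2\ge c\,c'|h^r|^2,$$
with $c'>0$ independent of $T$, $\xi$, and $c$. Taking $c=2/c'$ and applying Taylor's theorem proves (iii). ∎

## Appendix B. Proof of the lower bound in Prop. 4.1

Under a constant input, $l_t$ converges exponentially fast, so $V_T\ge-O(1)$. This settles the case $\alpha=0$.

Let $\alpha>0$, and let $\bar u$ and $v$ attain (7). Every obstruction to $v$ has $|\zeta|=1$, finite $k$, and $k/(2r+1)\le1-\alpha$. In particular, $\sigma_a=0$ implies $P_av=0$. We construct a random input for which $\Pi l_t$ is close to a martingale difference in the direction $v$. The construction uses a parameter $\eta\in(0,1]$, and no constant hidden in $\lesssim$ depends on it.

**Step 1: A stable approximate inverse.** Define the rational vector $f$ of length $n_u$ by $f^a=P_av/\sigma_a$ where $\sigma_a\ne0$, and set its other entries to zero. Then $\Sigma f=Pv$. The poles of $f^a$ in $|z|\le1$ are the obstructions $(a,\zeta)$ and have order $k-r$. For each obstruction, put
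$$s=1-\bar\zeta z,\qquad\delta=(\eta/T)^{1/(2r+1)},\qquad\chi=\frac{\delta}{s+\delta},\qquad\iota=\frac{1-\chi^k}{s}=\frac{\chi+\dots+\chi^k}{\delta}.$$
The functions $\chi$ and $\iota$ are stable.

By partial fractions, $f^a$ is a stable function plus a linear combination of the terms $s^{-i}$, $1\le i\le k-r$, of its obstructions. Replace each $s^{-i}$ by $\iota^i$ and call the result $\tilde f$. It is stable, and it is real because conjugate poles are treated alike.

On the unit circle we have $\mathrm{Re}\,s\ge0$, so $|\chi|\le\min\{1,\delta/|s|\}$. Together with $|\sigma_a|\lesssim|s|^k$, this gives
$$|\sigma_a(\iota^i-s^{-i})|\lesssim|s|^{k-i}|\chi|^k\lesssim|s|^r\min\{1,\delta/|s|\}^k .$$
Since $k\ge r+1$, the integral of the square over the circle is $O(\delta^{2r+1})=O(\eta/T)$. By Parseval's identity, the squared impulse response of the stable filter
$$W:=P^{-1}\Sigma\tilde f-v=P^{-1}\Sigma(\tilde f-f)$$
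has sum $O(\eta/T)$.

**Step 2: Noise that respects the hard constraints.** Let $\kappa>0$. We define a scalar signal $\varepsilon$ recursively. For each obstruction we track the signals $\beta^j:=\chi^j\varepsilon$, $1\le j\le k^2$, where $\chi^j$ is the $j$th power of $\chi$. Let $N_\beta$ be the total number of tracked signals.

If every tracked signal satisfies $|\beta_{t-1}^j|\le\kappa\sqrt{2N_\beta\delta}$, with its own $\delta$, then $\varepsilon_t=\pm\kappa$ according to a fair coin. Otherwise $\varepsilon_t=0$. If there are no obstructions, the coin is always used. In all cases $\varepsilon$ is a martingale difference bounded by $\kappa$, so its terms are orthogonal.

The squared impulse response of $\chi$ has sum $\delta/(2+\delta)$, and $|\chi|\le1$ on the circle. Hence $\mathrm E|\beta_t^j|^2\le\kappa^2\delta$. Markov's inequality and a union bound give $\Pr(\varepsilon_t\ne0)\ge1/2$. By (2) and Step 1,
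$$\mathrm E\Big|\sum_{t<T}\varepsilon_t\Big|\ge\frac{\kappa\sqrt T}{12},\qquad\sum_{t<T}\mathrm E|(W\varepsilon)_t|\lesssim\kappa\sqrt{\eta T}. \tag{B.1}$$

With $\beta^0=\varepsilon$, the signals of one obstruction satisfy $(1+\delta)\beta_t^j=\bar\zeta\beta_{t-1}^j+\delta\beta_t^{j-1}$. Induction on $j$ gives
$$\max_{j\ge1}|\beta_t^j|\le\max_{j\ge1}|\beta_{t-1}^j|+\delta|\varepsilon_t| .$$
The noise is zero above the threshold, so $|\beta_t^j|\lesssim\kappa\sqrt\delta$ on every sample path. For $1\le i\le k-r$, the signal $\iota^i\varepsilon$ is $\delta^{-i}$ times a fixed linear combination of the tracked signals. Therefore
$$|(\iota^i\varepsilon)_t|\lesssim\kappa\,\delta^{1/2-k+r}=\kappa(T/\eta)^{k/(2r+1)-1/2}\le\kappa(T/\eta)^{1/2-\alpha}.$$

We set $\kappa=\kappa_0(\eta/T)^{1/2-\alpha}$ and let the environment play
$$u_t=\bar u+(\Gamma qQ\tilde f\varepsilon)_t .$$
Then $|u_t-\bar u|\lesssim\kappa_0$, and $u_t-\bar u$ is parallel to the face of $\bar u$. For a small constant $\kappa_0$, the input therefore stays in $\mathcal U$. After decreasing $\kappa_0$ further, there is a constant $t_0$ such that every option outside $J$ has a larger loss than $j_0$ for $t\ge t_0$.

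**Step 3: The regret.** By (5), $\Pi l_t=v\varepsilon_t+(W\varepsilon)_t$ up to an exponentially decaying term. Let $\tilde p_t$ collect the components of $p_t$ in $J\setminus\{j_0\}$, and pick $a$ with $v^a\ne0$. Comparing with $j_0$ and with the option of row $a$ of $\Pi$ shows that the regret is at least
$$\sum_{t<T}\tilde p_t^\top\Pi l_t+\max\Big\{0,-\sum_{t<T}(\Pi l_t)^a\Big\}-Lt_0 .$$

The input is causal in $\varepsilon$, so $\mathrm E[\tilde p_t^\top v\,\varepsilon_t]=0$ for any agent. Since $\sum_t\varepsilon_t$ has mean zero, (B.1) bounds the expected regret from below by
$$\kappa\sqrt T\,\big(|v^a|/24-O(\sqrt\eta)\big)-O(1).$$
We fix $\eta$ small enough that the bracket is positive. As $\kappa\sqrt T=\kappa_0\eta^{1/2-\alpha}T^\alpha$, this proves $V_T=\Omega(T^\alpha)$. ∎

## Appendix C. Proof of Prop. 4.2

Write $\Sigma=\Sigma^\circ\Sigma'$, where $\Sigma'$ is square, diagonal, and invertible on the unit circle. Then $G=G^\circ\,\Sigma'Q^{-1}/q$. The factor $\Sigma'Q^{-1}/q$ and its inverse have absolutely summable Fourier coefficients, so both act boundedly on bounded two-sided signals. The set of admissible loss sequences thus lies between two positive multiples of the corresponding set for $G^\circ$.

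The minimax regret is monotone in this set and scales linearly with it. We may therefore assume $G=G^\circ$ and $\mathcal U=[-1,1]^{n_u}$. The lower bound follows from Prop. 4.1, since the environment can use zero inputs before $t=0$.

For the upper bound we use blocks $[n,2n)$, where $n$ is a large power of two. At time $n$ the agent selects any admissible past input $\hat u$ that explains the observed losses. During the block it extends $\hat u$ by solving $\sigma_a^\circ\hat u^a=(Pl)^a$ for each nonzero entry $\sigma_a^\circ$, and sets the other components to zero. This is causal because $\sigma_a^\circ(0)\ne0$.

For each nonzero $\sigma_a^\circ$, the error $\hat u^a-u^a$ is annihilated by $\sigma_a^\circ$ after a constant time $t_0$. From then on it is a linear combination of the sequences $(t/n)^j\zeta^{-t}$, where $\zeta$ is a root of $\sigma_a^\circ$ and $j$ is less than its multiplicity. The Gram matrix of these sequences over $[t_0,n)$, divided by $n$, converges to a block-diagonal matrix of Hilbert matrices, which is positive definite. The error is at most 2 on $[t_0,n)$, so its coefficients are bounded uniformly in large $n$.

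It follows that $|\hat u_t|\lesssim1$ and $l_t=(G^\circ\hat u)_t$ throughout the block. The agent runs the algorithm of Prop. 4.1 for a larger cube, starting from rest at time $n$ with the input $\hat u$. Since $G^\circ$ is polynomial, the simulated and true losses differ only in a bounded number of iterations, and by bounded amounts. The regret on the block, and on any initial part of it, is therefore $O(n^{\alpha^\circ})$. Summing over the blocks completes the proof. ∎
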